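# Inhabitation for first-order and simple types in a dependent nominal type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cheney's dependent nominal type theory, an abstraction applied to a name must be typed without that name and without the variables declared after it. We ask what this restriction does to the search for an inhabitant. We consider first-order types, built from predicates on names using →, Π and И, without function symbols. If every hypothesis has at most one free parameter, inhabitation is decidable, by Kruskal's theorem, but not in multiply recursive time. The corresponding problem for LF is elementary. If, in addition, hypotheses about a parameter immediately follow its binder, the problem is complete for hyper-Ackermannian time. With two free parameters it is undecidable. For simple function and name-abstraction types, inhabitation is 2-EXPTIME-complete, and PSPACE-complete for each fixed number of name types.

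*Keywords:* nominal type theory, inhabitation, well-quasi-orders.

## 1. Introduction

The calculus $\lambda^{\Pi\text{И}}$ of Cheney [6] extends LF with names $a$, name types $\alpha$, and abstraction types $\text{И}a{:}\alpha.B$. Its distinctive feature is *context restriction*. To type a concretion $M@a$, one types $M$ after deleting $a$ and all later variables from the context. Later names are kept.

Restriction was designed to enforce freshness while leaving LF's type-checking algorithm almost unchanged. It also leaves some plausible types empty: Cheney observes that $B\to\text{И}a{:}\alpha.B$ is inhabited while its converse in general is not. In this article we ask whether one can decide which types are inhabited.

Inhabitation is undecidable for all of LF, so we start from fragments in which LF proof search is well behaved. We measure a first-order type by its *width*, the largest number of parameters free in any of its hypotheses. At width one, an LF context is just a collection of unrelated parameters, and proof search is essentially finite-state. Restriction changes this.

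**Example.** Let $lt$ be a binary type family and put $\mathit{later}(a)=\text{И}b.\,lt\ a\ b$. Consider

$$\text{И}a.\ \mathit{later}(a)\to\text{И}c.\ lt\ a\ c
\qquad\text{and}\qquad
\text{И}c.\,\text{И}a.\ \mathit{later}(a)\to lt\ a\ c .$$

The first type is inhabited by $\langle a\rangle\lambda h.\langle c\rangle\,h@c$. The second is empty, because restriction at $c$ deletes $h$. So a hypothesis that mentions only $a$ can detect which names are younger than $a$. We will see that this suffices to program a lossy queue, but not a Turing machine.

**Contributions.** We prove the following about the core calculus, without the recursion and name-comparison extensions of [6]. The fragments are defined in Sections 3 and 6. *Block types* are the width-one types in which hypotheses about a parameter immediately follow its binder. The class $\mathbf F_{\omega^\omega}$ is hyper-Ackermannian time [16].

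**Theorem 1.1.**

1. *Inhabitation is decidable for first-order types of width at most one.*
2. *For block types it is $\mathbf F_{\omega^\omega}$-complete. In particular, the problem in (1) is not multiply recursive.*
3. *For first-order types of width at most two it is undecidable.*
4. *For simple types it is 2-EXPTIME-complete, and it is PSPACE-complete for each fixed number of name types.*

*The lower bounds in (2) and (3) hold with one name type, predicates of arity at most two, and И as the only quantifier.*

The main step is that width-one contexts are well-quasi-ordered by a relation compatible with restriction. We do not determine the exact complexity in (1).

**Outline.** Section 2 reviews related work, and Section 3 sets up proof search. Section 4 proves decidability and the upper bound for block types. Section 5 gives the lower bounds for first-order types. Section 6 treats simple types, Section 7 makes the comparison with LF precise, and Section 8 concludes.

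## 2. Related work

The restriction judgment comes from Cheney's simply typed calculus [5], which builds on the bunched contexts of Schöpp and Stark [19]. Pitts, Matthiesen and Derikx [14] developed a different dependent theory of name abstraction. Restriction reappears in the parametric type theory of Cavallo and Harper [3], and in the nominal type theory that Van Muylder, Nuyts and Devriese [22] derive from it. We know of no earlier classification of inhabitation for a calculus with this rule. Proof search with nominal quantifiers has been studied under other rules, in logic programming [7] and in a contraction-free logic [12].

Without names, inhabitation for simple types is PSPACE-complete [21]. Schubert, Urzyczyn and Zdanowski [20] classify minimal first-order logic by quantifier alternation, and obtain undecidability at a low level. Part (3) of our theorem is a variation on such encodings, included to show that (1) is sharp. Width places no bound on quantifier alternation, on arity, or on the number of bound variables.

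We use the saturation method for well-structured systems [1, 9], the theorems of Higman and Kruskal [11, 13], and known bounds for lossy channels [4, 18]. Section 6 uses Rackoff's argument [15] in the alternating form due to Courtois and Schmitz [8], and a decomposition resembling procedure summaries for pushdown games [23]. Related tools give the complexity of implicational relevance logic [17] and of deducibility in the Lambek calculus with weakening [10]. Those logics lack weakening or contraction, whereas our hypotheses admit both.

## 3. First-order types and proof search

Fix a signature of name types $\alpha$ and constants $p:\alpha_1\to\dots\to\alpha_k\to\mathrm{type}$, with $k\ge0$. A *parameter* $u$ is a name, or a variable whose type is a name type. The *first-order types* are the well-formed types generated by

$$A,B::=P\mid A\to B\mid \Pi x{:}\alpha.A\mid \text{И}a{:}\alpha.A,\qquad P::=p\ u_1\cdots u_k .$$

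The inhabitation problem asks, given the signature and a closed type $A_0$, whether $\vdash M:A_0$ for some $M$. We write $n$ for the size of the input. Object constants of first-order type need no separate treatment, since they behave like hypotheses declared before all names.

The type $A_0$ is *positive*. Passing to the domain of an arrow reverses polarity, and passing to any other immediate subexpression preserves it. The *hypotheses of $A_0$* are the domains of its positive arrows. The *width* of $A_0$ is the largest number of parameters free in one of these subexpressions.

A *block type* is a closed type $G$ of the following grammar, where $\mathsf Q$ is Π or И and $r\ge 0$:

$$\begin{aligned}
G&::=P\mid D_0\to G\mid \mathsf Qu{:}\alpha.\,D_1\to\dots\to D_r\to G,\\
D&::=P\mid G\to D\mid \mathsf Qu{:}\alpha.D .
\end{aligned}$$

Here $D_0$ must be closed, and $D_1,\dots,D_r$ may have only $u$ free. Block types have width at most one.

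A context is a list of *entries*: name declarations, variable declarations, and hypotheses, whose proof variables we suppress. Entries of the last two kinds are *ordinary*. Each parameter is declared once, before it is used. The restriction $\Gamma\setminus a$ deletes the declaration of $a$ and all ordinary entries after it. Erasing terms from the typing rules for canonical forms gives the following rules.

$$\frac{H\in\Gamma}{\Gamma\downarrow H}\ (\mathrm{hyp})\qquad
\frac{\Gamma\downarrow P}{\Gamma\Uparrow P}\ (\mathrm{at})$$

$$\frac{\Gamma,A\Uparrow B}{\Gamma\Uparrow A\to B}\ (\to\mathrm I)\qquad
\frac{\Gamma\downarrow A\to B\quad\Gamma\Uparrow A}{\Gamma\downarrow B}\ (\to\mathrm E)$$

$$\frac{\Gamma,x{:}\alpha\Uparrow B}{\Gamma\Uparrow \Pi x{:}\alpha.B}\ (\Pi\mathrm I)\qquad
\frac{\Gamma\downarrow \Pi x{:}\alpha.B\quad u{:}\alpha\in\Gamma}{\Gamma\downarrow B[u/x]}\ (\Pi\mathrm E)$$

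$$\frac{\Gamma\#a{:}\alpha\Uparrow B}{\Gamma\Uparrow \text{И}a{:}\alpha.B}\ (\text{И}\mathrm I)\qquad
\frac{\Gamma\setminus a\downarrow \text{И}b{:}\alpha.B\quad a{:}\alpha\in\Gamma}{\Gamma\downarrow B[a/b]}\ (\text{И}\mathrm E)$$

We call both forms of judgment *sequents*. The *height* of a derivation is the number of nodes on a longest branch.

**Lemma 3.1 (Proof search).** *$A_0$ is inhabited if and only if $\cdot\Uparrow A_0$ is derivable.*

*Proof.* A derivation can be decorated with terms. Conversely, by the canonical forms theorem [6, §4.3], an inhabited type has a β-normal, η-long inhabitant. No hypothesis has a name type as its final codomain, so every subterm whose type is a name type is a parameter. Hence only parameters are substituted into types, and type conversion amounts to renaming bound identifiers. Erasing the terms gives a derivation. ∎

An *instance* of a subexpression replaces its free parameters by parameters of the same types. A sequent is *relevant* if:

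- its hypotheses are instances of hypotheses of $A_0$; and
- its right side is an instance of a subexpression of $A_0$, positive for $\Uparrow$ and negative for $\downarrow$.

A relevant sequent is a *block sequent* if, in addition:

- each hypothesis is a $D$ mentioning at most the last parameter declared before it; and
- its right side is a $D$ for $\downarrow$, and for $\Uparrow$ has the form $D_1\to\dots\to D_r\to G$, where the $D_i$ mention at most the last parameter of the context.

**Lemma 3.2 (Subformula property).** *A derivation of a relevant sequent contains only relevant sequents. The same holds for block sequents.*

*Proof.* A derivable $\downarrow$-sequent is obtained from one of its hypotheses by eliminations. So its right side is an instance of a negative subexpression, and in the block case is a $D$. The argument type in $(\to\mathrm E)$ is therefore an instance of a positive subexpression, and in the block case is a $G$.

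Now proceed upward from the root. Introduction rules preserve the conditions by definition. Restriction preserves the conditions on contexts, since it leaves a prefix followed by name declarations. ∎

For an ordinary entry $e$ of $\Gamma$, let $N_\Gamma(e)$ be the set of names declared after the first occurrence of $e$. Write $\Gamma\sqsubseteq\Delta$ if every entry of $\Gamma$ is an entry of $\Delta$, and

$$N_\Gamma(e)\subseteq N_\Delta(e)\quad\text{for every ordinary entry $e$ of }\Gamma .$$

This is a term-free version of the subcontext relation of [6]. It does not require the order of entries to be preserved.

For sequents $S,S'$ of the same form, with contexts $\Gamma,\Gamma'$ and right sides $A,A'$, write $S\le S'$ if $\rho\Gamma\sqsubseteq\Gamma'$ and $\rho A=A'$ for some injective renaming $\rho$. Renamings preserve types, and send names to names and variables to variables.

**Lemma 3.3 (Weakening).** *If $S\le S'$ and $S$ has a derivation of height at most $h$, then so does $S'$.*

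*Proof.* Derivations are invariant under renaming, so assume $\Gamma\sqsubseteq\Gamma'$ and use induction on $h$. Appending the same hypothesis or the same fresh declaration to both contexts preserves $\sqsubseteq$. This handles the introduction rules.

For $(\text{И}\mathrm E)$, an ordinary entry $e$ belongs to $\Gamma\setminus a$ exactly when $a\in N_\Gamma(e)$. In that case $N_{\Gamma\setminus a}(e)=N_\Gamma(e)\setminus\{a\}$. Hence $\Gamma\setminus a\sqsubseteq\Gamma'\setminus a$. The remaining rules are immediate. ∎

**Lemma 3.4 (Small contexts).** *Suppose a relevant sequent $S$ has a derivation of height at most $h$. Then so does some relevant $S^-\le S$ with at most $(n+1)2^h$ entries. If $S$ is a block sequent, so is $S^-$.*

*Proof.* Choose the parameters introduced in the derivation to be distinct from those of $S$. Mark an entry of $S$ if it declares a parameter free in some right side, if it declares a parameter used by an elimination, or if it is an occurrence used by (hyp). There are fewer than $2^h$ nodes, and each marks at most $n+1$ entries.

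Delete the unmarked entries throughout the derivation. Each remaining hypothesis is a right side or the domain of one, so its parameters are still declared. Deletion commutes with context extension and with the restrictions performed. The result is therefore a derivation. Its conclusion has the required properties, because its context is a well-formed sublist of the original one. ∎

## 4. Decidability at width one

A sequence $s_0,s_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $s_i\le s_j$. A *well-quasi-order* (wqo) has no infinite bad sequence. Finite products and finite disjoint unions of wqos are wqos. By Higman's lemma [11], so are finite lists over a wqo, under subsequence embedding.

### 4.1. Saturation

Let $\mathcal C$ be the class of relevant sequents or, if $A_0$ is a block type, the class of block sequents. Let $U_h$ consist of the members of $\mathcal C$ with a derivation of height at most $h$.

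**Lemma 4.1 (Saturation).**

1. *If $U_{h+1}=U_h$, then $U_h$ contains every derivable member of $\mathcal C$.*
2. *Otherwise there is $S_h\in U_{h+1}\setminus U_h$ with at most $(n+1)2^{h+1}$ entries. Any sequence $S_0,S_1,\dots$ chosen in this way is bad.*
3. *Membership in $U_h$ and the equation $U_{h+1}=U_h$ are decidable in time elementary in $h$ and the size of the input.*

*Proof.* (1) By Lemma 3.2, a member of $U_{h+2}$ follows by one rule from members of $U_{h+1}=U_h$. So $U_{h+2}=U_{h+1}$, and so on.

(2) Apply Lemma 3.4 to a member of $U_{h+1}\setminus U_h$. The resulting sequent is not in $U_h$, by weakening. If $i<j$ and $S_i\le S_j$, then weakening gives $S_j\in U_{i+1}\subseteq U_j$, a contradiction.

(3) Up to the choice of fresh parameters, a relevant sequent is the conclusion of at most exponentially many rule instances with relevant premises. Thus membership is decided by backward search to depth $h$. By (2), equality need only be tested on sequents of bounded size, taken up to renaming. ∎

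### 4.2. Contexts as trees

Consider finite trees over a finite alphabet in which each label determines the number of children. Define two relations by mutual induction:

- $s\trianglelefteq_0t$ if $s$ and $t$ have the same root label and corresponding children are related by $\trianglelefteq$;
- $s\trianglelefteq t$ if $s\trianglelefteq_0t'$ for some subtree $t'$ of $t$, possibly $t$ itself.

Kruskal's theorem [13], in the bounded-arity case due to Higman [11], says that $\trianglelefteq$ is a wqo. Hence so is $\trianglelefteq_0$, by closure under products and disjoint unions.

A width-one context is not simply a word over a finite alphabet. A hypothesis about $a$ can occur long after $a$, and these references can cross arbitrarily. We therefore represent a name by a tree, whose children describe the parts of the context that follow the hypotheses about it.

**Theorem 4.2 (Well-quasi-ordering).** *If $A_0$ has width at most one, then $\le$ is a wqo on relevant sequents.*

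*Proof.* Enumerate the hypotheses of $A_0$ as $H_1,H_2,\dots$. If $H_j$ has a free parameter, write $H_j(u)$ for its instance at $u$.

Let $S$ be a relevant sequent with context $\Gamma$. Present its right side as $C\sigma$, where $C$ is a subexpression of $A_0$ and $\sigma$ is defined on the free parameters of $C$. Put

$$I_0=\{j: H_j\text{ is closed and }H_j\in\Gamma\},\qquad I(u)=\{j:H_j\text{ is not closed and }H_j(u)\in\Gamma\}.$$

The *header* $\ell(S)$ records the form of $S$, the subexpression $C$, and $I_0$. The *label* $\ell(u)$ of a declared parameter records whether it is a name or a variable, its type, $I(u)$, and $\sigma^{-1}(u)$. There are $2^{O(n)}$ headers and labels.

Let $a_1,\dots,a_m$ be the names of $\Gamma$, in order. For an ordinary entry $e$, define $\pi(e)\in\{1,\dots,m+1\}$ by

$$N_\Gamma(e)=\{a_i:i\ge\pi(e)\}.$$

A name is declared before any hypothesis that mentions it, so $\pi(H_j(a_i))>i$. We can therefore define trees by downward recursion:

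$$T_{m+1}=\mathrm{nil},\qquad T_i=\ell(a_i)\Big(T_{i+1},\ \big(T_{\pi(H_j(a_i))}\big)_{j\in I(a_i)}\Big).$$

The subtrees of $T_i$ are exactly $T_i,\dots,T_{m+1}$. For each variable $x{:}\alpha$, and for the sequent itself, put

$$V(x)=\ell(x)\Big(T_{\pi(x:\alpha)},\ \big(T_{\pi(H_j(x))}\big)_{j\in I(x)}\Big),\qquad
R=\ell(S)\Big(T_1,\ \big(T_{\pi(H_j)}\big)_{j\in I_0}\Big).$$

Associate with $S$ the tree $R$ and the list of the trees $V(x)$. By the theorems just recalled, every infinite sequence of relevant sequents contains $S$ and a later $S'$ such that

$$R\trianglelefteq_0R'\qquad\text{and}\qquad V(x)\trianglelefteq_0V'(g(x))\ \text{ for all }x,$$

where $g$ is an injection on variables. Primes indicate the data of $S'$. We show that $S\le S'$.

For $1\le i\le m+1$ we have $T_i\trianglelefteq T_1\trianglelefteq T'_1$. So we may define

$$f(i)=\max\{j:T_i\trianglelefteq T'_j\}.$$

The tree $T_i$ may have many occurrences, embedded in different places. Taking the maximum selects one image that serves for all of them.

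Every proper subtree of $T'_{f(i)}$ has a larger index, so maximality gives

$$T_i\trianglelefteq_0T'_{f(i)}.$$

For $i\le m$, it follows that $f(i)\le m'$ and that $a_i$ and $a'_{f(i)}$ have the same label. Comparing first children gives $T_{i+1}\trianglelefteq T'_{f(i)+1}$, so $f(i+1)>f(i)$.

Set $\rho(a_i)=a'_{f(i)}$ and $\rho(x)=g(x)$. This renaming is injective and preserves labels, and the headers agree. Hence it sends entries of $S$ to entries of $S'$, and the right side of $S$ to that of $S'$.

Finally, let $e$ be an ordinary entry of $S$. Since the width is at most one, $e$ is a closed hypothesis, a variable declaration, or a hypothesis about one parameter. In each case $T_{\pi(e)}$ and $T'_{\pi'(\rho e)}$ are corresponding children in one of the $\trianglelefteq_0$ relations above. Thus $\pi'(\rho e)\le f(\pi(e))$. If $a_i\in N_\Gamma(e)$, then $i\ge\pi(e)$, and so

$$f(i)\ \ge\ f(\pi(e))\ \ge\ \pi'(\rho e).$$

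This says that $\rho(a_i)\in N_{\Gamma'}(\rho e)$, as required. ∎

**Corollary 4.3 (Decidability).** *Inhabitation is decidable for first-order types of width at most one.*

*Proof.* Search for the least $h$ with $U_{h+1}=U_h$. It exists by Lemma 4.1(2) and Theorem 4.2. Then test whether $\cdot\Uparrow A_0$ belongs to $U_h$. ∎

### 4.3. Block types

We use the Length Function Theorem of Schmitz and Schnoebelen [18, §5] in the following form (see also [16, §4]). For a fixed primitive recursive $g$, there is a multiply recursive $e$ with this property. Every bad sequence $w_0,w_1,\dots$ of words over $p$ letters, under subsequence embedding and with $|w_i|<g^i(t)$, has length at most $F_{\omega^\omega}(e(p+t))$. Here $F_{\omega^\omega}$ is the fast-growing function defining $\mathbf F_{\omega^\omega}$.

**Theorem 4.4 (Upper bound).** *Inhabitation for block types is in $\mathbf F_{\omega^\omega}$.*

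*Proof.* Cut the context of a block sequent just before each declaration. Represent the initial piece, which may be empty, by the header and the set of hypotheses in that piece. Represent the piece beginning with $u$ by $\ell(u)$ and the set of closed hypotheses in that piece. This gives a word over $2^{O(n)}$ letters.

All hypotheses about $u$ lie in the piece of $u$. So an embedding of words induces an injective renaming that preserves the right side and maps each piece to a piece with the same entries. An ordinary entry precedes a name exactly when it lies in an earlier piece. Hence embedding of words implies $\le$.

The sequence of Lemma 4.1(2) therefore yields a bad sequence of words with $|w_h|\le(n+1)2^{h+1}+1$. Apply the Length Function Theorem with $g(x)=2x+1$ and $t=2n+4$. It bounds the stage at which $U_h$ stabilizes by $F_{\omega^\omega}$ of a multiply recursive function of $n$. By Lemma 4.1(3), the running time is elementary in this bound. This places the problem in $\mathbf F_{\omega^\omega}$ [16, §4]. ∎

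## 5. Lower bounds

A *channel system* has finitely many control states and one queue over a finite alphabet. A transition $q\xrightarrow{!\mu}q'$ appends the letter $\mu$, and $q\xrightarrow{?\mu}q'$ removes it from the front. We ask whether a state $q_f$ is reachable from $q_0$ with the queue initially empty. This is undecidable [2]. If letters may be lost at any time, it is $\mathbf F_{\omega^\omega}$-hard [4; 16, §6].

We use one name type and omit its annotations. Both reductions rest on the following observation. Suppose a closed hypothesis

$$\text{И}b_1\dots\text{И}b_k.\ A_1\to\dots\to A_r\to P$$

precedes all names in $\Gamma$. It survives every restriction, so it can be instantiated at exactly the tuples of distinct names of $\Gamma$. Its premises are then proved in all of $\Gamma$, because the arrows are eliminated after the quantifiers.

### 5.1. Lossy channels

**Theorem 5.1 (Hardness).** *Inhabitation for block types without Π is $\mathbf F_{\omega^\omega}$-hard.*

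*Proof.* Take a unary predicate for each state and each letter, and the binary predicate $lt$. Let $\vec D$ be the following list of closed types.

$$\begin{array}{ll}
\text{И}r.\ \big(\text{И}c.\ \mu\,c\to\mathit{later}(c)\to q'\,r\big)\to q\,r&\text{for each }q\xrightarrow{!\mu}q',\\[2pt]
\text{И}r.\,\text{И}c.\ lt\ r\ c\to\mu\,c\to q'\,c\to q\,r&\text{for each }q\xrightarrow{?\mu}q',\\[2pt]
\text{И}r.\ q_f\,r .
\end{array}$$

Then $A_0=\vec D\to\text{И}r.\ \mathit{later}(r)\to q_0\,r$ is a block type. For a word $w=\mu_1\cdots\mu_l$, put

$$\Gamma_w=\vec D\ \#a_0,\mathit{later}(a_0)\ \#a_1,\mu_1a_1,\mathit{later}(a_1)\ \cdots\ \#a_l,\mu_la_l,\mathit{later}(a_l).$$

The type $A_0$ is inhabited exactly when $\Gamma_\varepsilon\Uparrow q_0\,a_0$ is derivable.

The sequent $\Gamma_w\Uparrow\mu\,a_j$ is derivable exactly when $j\ge1$ and $\mu=\mu_j$. The sequent $\Gamma_w\Uparrow lt\ a_i\ a_j$ is derivable exactly when $\mathit{later}(a_i)\in\Gamma_w\setminus a_j$, that is, when $i<j$.

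Write $(q,w,i)$ for $\Gamma_w\Uparrow q\,a_i$. By the observation above, a derivation of this sequent does one of three things, and each is always available under the stated condition:

- it stops, if $q=q_f$;
- it continues with $(q',w\mu,i)$, if $q\xrightarrow{!\mu}q'$;
- it continues with $(q',w,j)$, if $q\xrightarrow{?\mu}q'$, $j>i$ and $\mu_j=\mu$.

Read $(q,w,i)$ as state $q$ with queue $\mu_{i+1}\cdots\mu_l$. The second step is a write. The third loses $j-i-1$ letters and then reads. So a derivation gives a lossy run to $q_f$.

Conversely, number the letters of a lossy run in the order in which they are written. Successive reads consume letters with increasing numbers, so the run gives a sequence of these steps. ∎

### 5.2. Reliable channels

**Theorem 5.2 (Undecidability).** *Inhabitation is undecidable for first-order types of width at most two without Π.*

*Proof.* Take a binary predicate for each state and each letter. Let $\vec D$ contain the first row below for each write $q\xrightarrow{!\mu}q'$, the second row for each read $q\xrightarrow{?\mu}q'$, and the third row.

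$$\begin{array}{ll}
\text{И}r.\text{И}t.\,(\text{И}c.\,\mu\,t\,c\to q'\,r\,c)\to q\,r\,t\qquad&\text{И}t.\,(\text{И}c.\,\mu\,t\,c\to q'\,t\,c)\to q\,t\,t\\[2pt]
\text{И}r.\text{И}c.\text{И}t.\ \mu\,r\,c\to q'\,c\,t\to q\,r\,t&\text{И}r.\text{И}t.\ \mu\,r\,t\to q'\,t\,t\to q\,r\,t\\[2pt]
\text{И}r.\text{И}t.\ q_f\,r\,t&\text{И}t.\ q_f\,t\,t
\end{array}$$

Put $A_0=\vec D\to\text{И}t.\ q_0\,t\,t$. Its only open hypotheses have the form $\mu\,t\,c$, so its width is at most two.

Represent state $q$ with queue $\mu_{i+1}\cdots\mu_l$ by

$$\vec D\ \#a_0\ \#a_1,\mu_1\,a_0\,a_1\ \cdots\ \#a_l,\mu_l\,a_{l-1}\,a_l\ \Uparrow\ q\ a_i\ a_l .$$

In this context $\mu\,a_i\,c$ is derivable exactly when $i<l$, $c=a_{i+1}$ and $\mu=\mu_{i+1}$. So the first row performs a write, on a nonempty or an empty queue respectively. The second performs a read, leaving a nonempty or an empty queue. The third accepts at $q_f$. No other hypothesis concludes with a state predicate. Thus $A_0$ is inhabited exactly when $q_f$ is reachable without losses. ∎

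## 6. Simple types

The *simple types* are

$$A,B::=p\mid\alpha\mid A\to B\mid\langle\alpha\rangle A,$$

where $p$ is nullary and $\langle\alpha\rangle A$ is an И-type whose bound name is unused.

We first remove the atoms $\alpha$. Replace each by a new constant $p_\alpha$, and prefix a hypothesis $\iota_\alpha:\langle\alpha\rangle p_\alpha$. Canonical inhabitants correspond by exchanging each name $a$ used as an object with $\iota_\alpha@a$. We may therefore use the rules of Section 3. Let the name types be $\alpha_1,\dots,\alpha_d$, and let $e_1,\dots,e_d$ be the unit vectors.

### 6.1. Decomposing the context

By Lemma 3.3, we can delete later copies of a hypothesis and permute adjacent names without changing the height of derivations. So we write a context as $\Gamma\cdot v$. The *stem* $\Gamma$ has no repeated hypothesis, and is empty or ends in a hypothesis. The vector $v\in\mathbb N^d$ counts the names of each type that follow it.

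Let $J$ consist of the expressions ${\downarrow}A$ and ${\Uparrow}A$ for subexpressions $A$ of $A_0$. Put

$$\Pr(\Gamma)=\{(q,v)\in J\times\mathbb N^d:\text{ the sequent }\Gamma\cdot v\ q\text{ is derivable}\}.$$

Order $J\times\mathbb N^d$ by equality on $J$ and componentwise on vectors. For a subset $E$, write $E-v=\{(q,w)\in J\times\mathbb N^d:(q,v+w)\in E\}$. By weakening, $\Pr(\Gamma)$ is upward closed, and

$$\Pr(\Gamma)-v\ \subseteq\ \Pr(\Gamma\cdot v\cdot A).\tag{$*$}$$

Let $X$ be a set of subexpressions. By recursion on the number of subexpressions outside $X$, define $W_X(E)$ to be the least $W\supseteq E$ closed under these clauses:

1. $({\downarrow}A,v)\in W$ if $A\in X$.
2. $({\Uparrow}p,v)\in W$ if $({\downarrow}p,v)\in W$.
3. $({\downarrow}B,v)\in W$ if $({\downarrow}A\to B,v)\in W$ and $({\Uparrow}A,v)\in W$.
4. $({\downarrow}B,v+e_i)\in W$ if $({\downarrow}\langle\alpha_i\rangle B,v)\in W$.
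5. $({\Uparrow}\langle\alpha_i\rangle B,v)\in W$ if $({\Uparrow}B,v+e_i)\in W$.
6. $({\Uparrow}A\to B,v)\in W$ if $A\in X$ and $({\Uparrow}B,v)\in W$.
7. $({\Uparrow}A\to B,v)\in W$ if $A\notin X$ and $({\Uparrow}B,0)\in W_{X\cup\{A\}}(W-v)$.

By the same recursion, the clauses are monotone in $W$, and $W_X$ is monotone in $E$. If $W$ is upward closed, then $W-v$ increases with $v$, so the clauses preserve upward closure. Thus $W_X(E)$ is upward closed whenever $E$ is.

**Lemma 6.1 (Decomposition).** *For the empty stem, $\Pr(\cdot)=W_\emptyset(\emptyset)$.*

*Proof.* Let $\Gamma$ be a stem with hypothesis set $X$. We claim that $E\subseteq\Pr(\Gamma)$ implies $W_X(E)\subseteq\Pr(\Gamma)$, by induction on the number of subexpressions outside $X$. The proof rules show that $\Pr(\Gamma)$ is closed under clauses 1–6. Closure under clause 7 follows from $(*)$, the induction hypothesis for $\Gamma\cdot v\cdot A$, and $(\to\mathrm I)$. This gives one inclusion.

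For the other, define

$$Z(\cdot)=W_\emptyset(\emptyset),\qquad Z(\Gamma\cdot v\cdot A)=W_{X\cup\{A\}}(Z(\Gamma)-v).$$

We prove $\Pr(\Gamma)\subseteq Z(\Gamma)$ for all stems, by induction on the height of derivations. Each rule other than $(\text{И}\mathrm E)$ corresponds directly to a clause.

For $(\text{И}\mathrm E)$, write the context as $\Gamma_0\cdot v_0\cdot A_1\cdot v_1\cdots A_r\cdot v_r$, where the chosen name has type $\alpha_i$ and is counted in $v_0$. Put $s=v_0+\dots+v_r$. The premise has context $\Gamma_0\cdot(s-e_i)$. The induction hypothesis and clause 4 give $({\downarrow}B,s)\in Z(\Gamma_0)$. Now apply the inclusion $Z(\Gamma)-v\subseteq Z(\Gamma\cdot v\cdot A)$ a total of $r$ times. ∎

### 6.2. Counter systems

A *counter system* $\mathcal S$ has finitely many states and finitely many rules

$$q\Leftarrow(q_1,w_1),\dots,(q_r,w_r),$$

where $r\ge0$ and each $w_j\in\mathbb Z^d$ has all entries at least $-1$. Such a rule derives $(q,v)$ from the configurations $(q_j,v+w_j)$. All vectors in configurations must be nonnegative. The set $\mathrm{Der}(\mathcal S)$ of derivable configurations is upward closed.

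The next lemma is the argument of [15, 8]. We include it because we need its bound to be independent of the number of rules and the size of the increments.

**Lemma 6.2 (Rackoff bound).** *Let $\mathcal S$ have at most $k$ states, where $k\ge2$, and put $L=k^{(d+2)!}$. The minimal elements of $\mathrm{Der}(\mathcal S)$ have vectors in $[0,L]^d$. They can be computed in time polynomial in $|\mathcal S|$ and $k(L+1)^d$.*

*Proof.* An *$I$-derivation* keeps track of only the coordinates in $I$. Put $L_0=k$ and $L_i=L_{i-1}^{\,i+2}$. We show that a configuration with an $I$-derivation has one of height at most $L_{|I|}$. For $I=\emptyset$, remove repeated states along branches.

Let $|I|=i>0$. Cut each branch of a given $I$-derivation at the first node where some coordinate $c\in I$ is at least $L_{i-1}$. At that node attach an $(I\setminus\{c\})$-derivation of height at most $L_{i-1}$. It is also an $I$-derivation, because coordinate $c$ falls by at most one per step. Then remove repeated configurations between the root and the cuts. The height is now at most $kL_{i-1}^{\,i}+L_{i-1}\le L_i$.

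Since $L_d\le L$, every derivable configuration has a derivation of height at most $L$. Replay such a derivation from the root, truncating every coordinate at $L$ initially and after each step. No coordinate becomes negative. Conversely, truncated derivations are sound, by upward closure. Both assertions follow, the second by computing the least fixed point of the truncated rules. ∎

### 6.3. Complexity

Iterating clause 7 one step at a time could enlarge the bound on the counters at every level of the recursion. We avoid this by ensuring that each intermediate set is the *complete* derivable set of a counter system with few states.

**Theorem 6.3 (Simple inhabitation).** *Inhabitation for simple types is 2-EXPTIME-complete. For each fixed number of name types it is PSPACE-complete.*

*Proof.* Put $k=2n(n+1)$, $L=k^{(d+2)!}$ and $t=k(L+1)^d$. We define a procedure $\mathrm{Solve}(X,\mathcal S,v)$, where the states of $\mathcal S$ are $|X|$ copies of $J$. Let $Y$ be the part of $\mathrm{Der}(\mathcal S)$ on the last copy, with $Y=\emptyset$ if $X=\emptyset$. The procedure returns $W^*=W_X(Y-v)$, represented by its minimal elements.

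- **Initialization.** Form $\mathcal S'$ by adding a new copy of $J$, with rules expressing clauses 1–6. If $X\neq\emptyset$, also add $q_{\rm new}\Leftarrow(q_{\rm last},v)$ for every $q\in J$. The system $\mathcal S'$ has at most $k$ states.
- **Round.** Use Lemma 6.2 to compute the part $W$ of $\mathrm{Der}(\mathcal S')$ on the new copy. For each $({\Uparrow}A\to B,w)\notin W$ with $A\notin X$ and $w\in[0,L]^d$, call $\mathrm{Solve}(X\cup\{A\},\mathcal S',w)$. The call *succeeds* if its result contains $({\Uparrow}B,0)$.
- **Update.** At the first success, add a rule on the new copy with conclusion ${\Uparrow}A\to B$, whose premises are the minimal elements of $W-w$. Then begin a new round. If no call succeeds, return $W$.

Assume inductively that the recursive calls return $W_{X\cup\{A\}}(W-w)$.

Each added rule preserves $W^*$. Indeed, suppose its premises belong to $W^*$ when it is applied at a vector $z$. By upward closure, $W-w\subseteq W^*-z$. Monotonicity and clause 7 then give $({\Uparrow}A\to B,z)\in W^*$. The initial rules also preserve $W^*$, so $W\subseteq W^*$ throughout.

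Each added rule makes the new configuration $({\Uparrow}A\to B,w)$ derivable. Hence there are at most $t+1$ rounds.

On termination, $W$ contains $Y-v$ and is closed under clauses 1–6, and under clause 7 for vectors in $[0,L]^d$. For any other $w$, let $\bar w$ be its truncation at $L$. Lemma 6.2 gives $W-w=W-\bar w$. So clause 7 at $w$ follows from clause 7 at $\bar w$ and upward closure. Therefore $W=W^*$.

By Lemma 6.1, the call with $X=\emptyset$ decides inhabitation. The minimal elements of $W-w$ have vectors in $[0,L]^d$, so every system constructed has size polynomial in $t$. The recursion has depth at most $n+1$, and each call makes at most $t(t+1)$ further calls. The procedure thus uses space $t^{O(1)}$ and time $t^{O(n)}$. For fixed $d$, the number $t$ is polynomial in $n$. In general $d\le n$, so the time is $2^{2^{O(n\log n)}}$.

PSPACE-hardness holds without names [21]. For 2-EXPTIME-hardness we use state reachability for alternating vector addition systems, which is 2-EXPTIME-hard by [8]. In our notation, it asks whether $(q_0,0)$ is derivable from rules of the four forms below.

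| Rule | Hypothesis |
|---|---|
| $q_f\Leftarrow$ (no premises) | $q_f$ |
| $q\Leftarrow(q_1,0),(q_2,0)$ | $q_1\to q_2\to q$ |
| $q\Leftarrow(q',e_i)$ | $(\langle\alpha_i\rangle q')\to q$ |
| $q\Leftarrow(q',-e_i)$ | $q'\to\langle\alpha_i\rangle q$ |

Restricting to unit updates loses nothing. To eliminate binary updates, represent each counter by counters of weights $1,2,4,\dots$. At each original state, allow one token to be exchanged for two of half its weight, and conversely. Then perform each update digit by digit.

Let $\vec D$ list the hypotheses in the table, one for each rule. A derivation of $\vec D\cdot v\Uparrow q$ selects one of them and continues with exactly the premises of the corresponding rule. In the third case, $(\text{И}\mathrm I)$ adds a name. In the fourth, $(\text{И}\mathrm E)$ requires a name of type $\alpha_i$, and $q'$ must be proved in $\vec D\cdot(v-e_i)$. Thus $\vec D\to q_0$ is inhabited exactly when $(q_0,0)$ is derivable. ∎

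This completes the proof of Theorem 1.1.

## 7. Comparison with LF

The high complexity at width one is caused by И.

**Proposition 7.1.** *Inhabitation for first-order types of width at most one without И is in 2-EXPTIME.*

*Proof.* Proof search introduces no names, so $\sqsubseteq$ is inclusion of sets of entries. Use the labels of Theorem 4.2, and suppose that $x$ and a later variable $y$ have the same label. Neither occurs in the right side, because $\sigma^{-1}(x)$ and $\sigma^{-1}(y)$ are both equal and disjoint.

Substituting $x$ for $y$ in a derivation shows that $y$ and its hypotheses can be deleted without increasing the height. Weakening gives the converse. So derivability at each height depends only on the header and the *set* of labels.

There are $2^{2^{O(n)}}$ such classes. Each has a representative of exponential size, with exponentially many applicable rule instances. A least fixed point computation on the classes decides inhabitation. ∎

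With И, two names that satisfy the same hypotheses can no longer be merged. Concretion can count them, as in Section 6, and can compare their ages, as in Section 5.

## 8. Conclusions

Context restriction changes LF's type-checking algorithm very little, but it has a large effect on inhabitation. For simple types it supplies counters. For first-order types of width one it supplies lossy queues, and inhabitation nevertheless remains decidable. At width two, decidability fails.

The exact complexity at width one remains open. Our lower bound uses only block types, for which words suffice, while our general decision procedure relies on trees. It would be interesting to know whether hypotheses introduced long after their parameter can force a complexity above $\mathbf F_{\omega^\omega}$. Another question is which of these results survive the addition of name comparison or locally scoped names.
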